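# A tight lower bound for the cold-started Mirror-Prox variant of Chubanov's method, and the limits of its infeasibility test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Roos equipped Chubanov's method for $Ax=0$, $x>0$ with a Mirror-Prox Basic Procedure. Their analysis gives $O(n^{2.5}L)$ Mirror-Prox iterations in total, and they ask whether a factor $n$ can be saved. We show that if every call starts at the center, as their analysis assumes, then the worst case is $\Theta(n^2L)$ iterations. The lower bound holds for every choice among the proper cuts.

Their method also declares infeasibility once every variable has been cut. We construct well-conditioned infeasible problems on which this never happens, both for central starts and, if deeper cuts are preferred, for the warm starts of their pseudocode.

Finally, we let each call start at the center and collect its cuts for at least $120n$ iterations. Then $O(\sqrt n\log\kappa)$ calls settle every strictly infeasible problem with dual condition number $\kappa$. For arbitrary problems with $L\ge n\log n$, the total drops to $O(n^{1.5}L)$ iterations.

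**Keywords:** homogeneous feasibility, Chubanov's method, mirror-prox method, lower bound, infeasibility detection

## 1 Introduction

Let $A$ be a rational $m\times n$ matrix of rank $m$ and bit size $L$. We consider the problem

$$\text{find } x\in\mathbf R^n \text{ such that } Ax=0,\ x>0. \tag{1}$$

It is infeasible exactly when the row space $\mathcal L^\perp$ of $A$ contains a nonzero vector $s\ge0$. We call (1) *strictly infeasible* if $s$ can be chosen positive. Equivalently, the dual condition number

$$\kappa:=\min\{\mathbf 1^Ts \,:\, s\in\mathcal L^\perp,\ s\ge\mathbf 1\} \tag{2}$$

is finite. Note that $\kappa\ge n$.

Chubanov [2] solves (1) by repeated calls of a Basic Procedure. A call either settles the problem or shows that some $x_j$ is at most $\frac12$ for all solutions in the unit cube. In the latter case column $j$ is halved. By a bound of Khachiyan [4], $O(nL)$ calls suffice. Chubanov also showed that an amortized analysis saves a factor $n$ in the running time. Sharper cuts were given by Roos [9], and a Basic Procedure with $O(n^{1.5})$ iterations by Peña and Soheili [8].

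Zhang and Roos [10] combine the cuts of [9] with the Mirror-Prox method [7]. They obtain $O(n^{2.5}L)$ iterations, hence $O(n^{4.5}L)$ time, and leave open whether a factor $n$ can be saved here too.

Their algorithm also contains a test whose effect they do not analyze: it reports infeasibility as soon as every column has been halved at least once. This test needs neither Khachiyan's bound nor a dual scaling. By comparison, the condition-based methods in [3, 8] handle the dual problem with a separate rescaling process.

Our first result concerns the *cold* method, in which every call starts at the center. This is the start for which the iteration bound in [10] is proved. We show that its worst case is $\Theta(n^2L)$ iterations (Theorems 4.2, 4.3 and 6.2). So that bound can be improved by a factor $\sqrt n$ and no more. We know of no published lower bound of this kind for a complete run of a Chubanov-type method.

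Our second result is that the new test cannot replace Khachiyan's bound. Without that bound the cold method runs forever on a problem with $\kappa=O(n^4)$. The pseudocode in [10] passes the output of each call on to the next. If it prefers deeper cuts, this *warm* method runs forever on a problem with $\kappa=O(n)$ (Theorem 5.1). We do not determine the worst-case iteration count of the warm method.

Both examples exploit the fact that a call ends at its first cut. Our third result is that delaying the exit of a cold call removes the obstacle (Theorem 6.3). Strictly infeasible problems are then settled in $O(\sqrt n\log\kappa)$ calls with primal rescaling alone. The time for general problems becomes $O(n^{3.5}L)$ when $L\ge n\log n$, which is the saving asked for in [10]. This does not improve on interior-point methods, which have similar iteration bounds [1, Remark 1.5].

Section 2 describes the algorithm. Section 3 contains two lemmas used for both the lower and the upper bounds. The examples are in Sections 4 and 5, and the upper bounds in Section 6.

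## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $v^+=\max(v,0)$ and $v^-=\min(v,0)$. The unit simplex is $\Delta$ and the unit ball is $\mathcal B$.

The algorithm of [10] maintains a vector $d$, initially $\mathbf 1$. Put $D=\operatorname{diag}(d)$. Let $P$ be the orthogonal projection onto the null space of $AD$, and let $Q=I-P$. A vector $v$ in the row space of $AD$ *cuts* the index $j$ if $v_j\ne0$ and

$$v_j\ge2\|v^-\|_1\quad\text{or}\quad -v_j\ge2\|v^+\|_1. \tag{3}$$

These are the proper cuts of [10].

For $z=(y,u)$ put $F(z)=(Pu,-Py)$, so that $F(z)^Tz=0$ and $\|F(z)\|\le\|z\|$. Let $\Pi$ be the projection onto $\Delta\times\mathcal B$. A call of the Basic Procedure computes

$$\hat z_k=\Pi\big(z_k-\tfrac12F(z_k)\big),\qquad z_{k+1}=\Pi\big(z_k-\tfrac12F(\hat z_k)\big),\qquad \tilde z_k=\frac1k\sum_{i<k}\hat z_i,$$

with $\tilde z_0=z_0$ and $\tilde v_k=Q\tilde y_k$. We regard these sequences as defined for all $k$. The call ends at the first $k\ge0$ at which one of the following occurs:

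(i) $P\tilde y_k>0$ or $P\tilde u_k>0$, which solves (1);

(ii) $Q\tilde y_k$ or $Q\tilde u_k$ is nonzero and nonnegative, which proves infeasibility;

(iii) $\tilde v_k$ cuts some index.

Case (iii) is checked first. In that case a nonempty set $\mathcal J$ of cut indices is chosen and $d_{\mathcal J}$ is halved. The algorithm then reports infeasibility if

$$\min(d)<\tau\qquad\text{or}\qquad\max(d)<1.$$

Otherwise it makes another call.

To explain $\tau$, let $\delta_j=\max\{x_j: Ax=0,\ 0\le x\le\mathbf 1\}$. Cuts preserve the inequalities $d_j\ge\delta_j$. We call $\tau\in(0,1)$ *valid* if (1) is infeasible or $\tau\le\min_j\delta_j$. Khachiyan's bound provides a valid $\tau$ with $\log(1/\tau)=\Theta(L)$. Bounds in terms of $L$ refer to this choice unless stated otherwise.

A call is *cold* if $z_0=(\mathbf 1/n,0)$. In the cold method all calls are cold. In the warm method [10, Algorithm 2] only the first one is. Each later call starts from the preceding output $(\tilde y,\tilde u)$, with $\tilde y_{\mathcal J}$ halved.

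We use two results from [10]. A cold call ends after $O(n^{1.5})$ iterations [10, Lemma 7.1]. Furthermore, by [10, Lemma 6.3], every $z=(c,u)\in\Delta\times\mathcal B$ satisfies

$$\hat y_k^TPu-c^TP\hat u_k\le\|z-z_k\|^2-\|z-z_{k+1}\|^2. \tag{4}$$

Since $\Pi$ is nonexpansive, a cold call also has $\|z_k-\hat z_k\|\le\frac12\|z_k\|$, whence

$$\|z_k\|\le2\|\hat z_k\|. \tag{5}$$

## 3 Two properties of a cold call

The extragradient method never increases the distance to a saddle point [5]. The next lemma adapts this classical argument. It says that the iterates keep a definite overlap with every approximate dual solution $c$.

**Lemma 3.1** *In a cold call, let $U$ bound all norms $\|u_i\|$ and $\|\hat u_i\|$. If $c\in\Delta$ and $(k+1)U\|Pc\|\le1/n$, then*

$$c^T\hat y_k\ge\tfrac38\|\hat z_k\|^2\ge\frac3{8n},\qquad k\|P\tilde y_k\|\le9\sqrt{c^T\hat y_k}.$$

**Proof:** Put $G_k=\|z_k\|^2-2c^Ty_k$, so that $G_0=-1/n$. Summing (4) gives

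$$k\,\tilde y_k^TPu+G_k\le-\frac1n+2u^Tu_k+kU\|Pc\|,\qquad u\in\mathcal B. \tag{6}$$

The optimality condition for the projection $\hat z_k$, applied to $z=(c,0)$, reads

$$F(z_k)^T(\hat z_k-z)\le\|z_k-z\|^2-\|\hat z_k-z\|^2-\|z_k-\hat z_k\|^2.$$

Here $F(z_k)^Tz\le U\|Pc\|$, and

$$-F(z_k)^T\hat z_k=F(\hat z_k-z_k)^T\hat z_k\le\|z_k-\hat z_k\|^2+\tfrac14\|\hat z_k\|^2.$$

It follows that $\frac34\|\hat z_k\|^2-2c^T\hat y_k\le G_k+U\|Pc\|$. Together with (6) and the hypothesis, this yields

$$k\,\tilde y_k^TPu+\tfrac34\|\hat z_k\|^2\le2c^T\hat y_k+2u^Tu_k .$$

Taking $u=0$ proves the first claim, since $\|\hat y_k\|^2\ge1/n$. Maximizing over $u$ gives $k\|P\tilde y_k\|\le2c^T\hat y_k+2\|u_k\|$. By (5), the first claim and $c^T\hat y_k\le1$, this is at most $(2+4\sqrt{8/3})\sqrt{c^T\hat y_k}$. □

**Lemma 3.2** *Let $c\in\Delta$ satisfy $\|Pc\|\le1/(121n^2)$. In a cold call there is a $k\le120n$ such that the set $\mathcal J$ of all indices cut by $\tilde v_k$ satisfies*

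$$\sum_{j\in\mathcal J}c_j\ge\frac3{16\sqrt n}.$$

**Proof:** Lemma 3.1 applies with $U=1$ for all $k\le120n$. We claim that some $k$ with $60n\le k\le120n$ satisfies

$$4\sqrt n\,\|P\tilde y_k\|\le c^T\tilde y_k. \tag{7}$$

Suppose not, and put $\phi_k=k\,c^T\tilde y_k$ and $\theta=1/(1296n)$. Throughout this range Lemma 3.1 gives

$$1\ge c^T\hat y_k=\phi_{k+1}-\phi_k>\theta\phi_k^2.$$

Hence $\theta\phi_k\le1/36$, and

$$\frac1{\phi_k}-\frac1{\phi_{k+1}}>\frac{\theta}{1+\theta\phi_k}\ge\frac1{1332n}.$$

Summation gives $1/\phi_{60n}>60/1332$. But Lemma 3.1 implies $1/\phi_{60n}\le2/45=60/1350$. This proves the claim.

Fix such a $k$ and put $a=c^T\tilde y_k$. By (7) we have $\|P\tilde y_k\|_1\le a/4$. If $\tilde y_{k,j}\ge a/2$, then $\tilde v_{k,j}>0$ and

$$\tilde v_{k,j}-2\|\tilde v_k^-\|_1\ge\tilde y_{k,j}-2\|P\tilde y_k\|_1\ge0,$$

so $j\in\mathcal J$. Therefore $a\le a/2+\|\tilde y_k\|\sum_{j\in\mathcal J}c_j$. Finally, Lemma 3.1 and convexity give $a\ge\frac38\|\tilde y_k\|^2\ge\frac38\|\tilde y_k\|/\sqrt n$. The lemma follows. □

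## 4 A lower bound for the cold method

Let $r$ be a sufficiently large integer, $\beta=100/r$ and $\eta=r^{-3}$. We use three groups $S,T_1,T_2$ of $r$ columns each, followed by one column with index $b=3r+1$:

$$A(s)=\begin{bmatrix}a_1^T\\a_2^T\\a_3^T\end{bmatrix}=\begin{bmatrix}s^T&0&0&0\\0&\mathbf 1^T&-\beta\mathbf 1^T&0\\0&\eta\beta\mathbf 1^T&\eta\mathbf 1^T&1\end{bmatrix}. \tag{8}$$

The rows are mutually orthogonal. The first row supplies cuts indefinitely. The second creates a negative part in $\tilde v_k$ that changes slowly, so cuts appear late and only a few at a time. The third makes the problem strictly infeasible.

We call $s$ *admissible* if $s_i=2^{-t_i}(r+i)$ with integers $t_i\ge0$, and $M:=\max(s)\le3\min(s)$. The numbers $2^{-t}(r+i)$ with $1\le i\le r$ are distinct, and each is at most $1-\frac1{2r}$ times the next larger one. Thus

$$\text{the $j$-th largest entry of $s$ is at most } Me^{-(j-1)/(2r)}. \tag{9}$$

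In particular, at least $\lfloor r/2\rfloor$ entries lie in $[M/3,\,0.78M]$. This gives $\sum_is_i(M-s_i)\ge0.05\,rM^2$, and hence

$$\|s\|^2\le0.95\,M\,\mathbf 1^Ts. \tag{10}$$

For later use, the next lemma allows an additional zero column, so that $n\in\{3r+1,3r+2\}$. We denote the largest entry of $\tilde v_k$ on $S$ by $p_k$, and put $q_k=\|\tilde v_k^-\|_1$.

**Lemma 4.1** *There is an absolute constant $C$ with the following property. Consider a cold call for $A(s)$ with $s$ admissible. Let $K\le120n$, and suppose that $p_k\le2q_k$ for all $k<K$. Then $q_k>0$ for all $k\le K$. If $\tilde v_K$ and $j$ satisfy (3), then*

$$K>\lfloor r/4000\rfloor,\qquad j\in S,\qquad s_j\ge(1-C/r)M.$$

**Proof:** Let $c=a_1/\mathbf 1^Ts$. Then $Pc=0$ and $\|c\|^2\le3/r$. Lemma 3.1 gives $\|\hat z_k\|\le\frac83\|c\|$. With (5) we obtain, for all $k$,

$$\|\hat z_k\|\le5/\sqrt r,\qquad\|z_k\|\le10/\sqrt r. \tag{11}$$

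By orthogonality, $\tilde v_k=(p_k/M)a_1+\rho_ka_2+\omega_ka_3$, where

$$p_k=\frac{M\,a_1^T\tilde y_k}{\|s\|^2},\qquad\rho_k=\frac{a_2^T\tilde y_k}{\|a_2\|^2},\qquad\omega_k=\frac{a_3^T\tilde y_k}{\|a_3\|^2}.$$

From (10) we have $c^T\tilde y_k\le0.95p_k$. Lemma 3.1 and (11) then give

$$\frac1{9r}\le p_k\le\frac{15}r,\qquad|\rho_k|\le\frac5r. \tag{12}$$

The same bounds hold with any $\hat y_i$ in place of $\tilde y_k$. Since $\tilde y_k$ is an average, it follows that

$$|p_k-p_{k-1}|\le\frac{15}{rk},\qquad|\rho_k-\rho_{k-1}|\le\frac{15}{rk}. \tag{13}$$

We next bound $\omega_k$. Both updates of $y$ have the form $y'=(y-\frac12Pu+\lambda\mathbf 1)^+$ for some scalar $\lambda$. As $Pc=0$, we have $c^Ty'\ge(c^Ty+\lambda)^+$. As $a_3^TPu=0$, (11) gives $|(Pu)_b|\le15\eta$. Hence

$$y_b'-c^Ty'\le(y_b-c^Ty)^++8\eta.$$

Initially $y_b=c^Ty$. So for $k\le120n$,

$$0\le\omega_k\le\tilde y_{k,b}+\eta\le0.95p_k+O(r^{-2}). \tag{14}$$

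The entries of $\tilde v_k$ are therefore $\rho_k+O(r^{-4})$ on $T_1$ and $-100\rho_k/r+O(r^{-4})$ on $T_2$. In particular,

$$q_k=100\rho_k+O(r^{-3})\qquad\text{if }\rho_k\ge0. \tag{15}$$

Now let $c'$ be the uniform distribution on $T_1$. Then $\|Pc'\|\le\|c'-a_2/r\|=100r^{-3/2}$. By (11), Lemma 3.1 applies to $c'$ with $U=10/\sqrt r$ for all indices below $k_0:=\lfloor r/4000\rfloor$. Since $\rho_k=c'^T\tilde y_k+O(r^{-2})$, we get $\rho_k\ge1/(9r)$ for $k\le k_0$, and hence

$$2q_k\ge22/r>p_k,\qquad k\le k_0. \tag{16}$$

We claim that $\rho_k>0$ and $2q_k\ge(1-C/r)p_k$ for all $k\le K$. This is now known for $k\le k_0$. Let $k_0<k\le K$ and $\rho_{k-1}>0$. The hypothesis $2q_{k-1}\ge p_{k-1}$, together with (13) and (15), gives

$$200\rho_k\ge p_k-O(r^{-2})>0.$$

The claim for $k$ follows from (12) and (15). The error does not accumulate, because each step uses the hypothesis afresh.

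It remains to see which $j$ can satisfy (3). We must have $|\tilde v_{K,j}|\ge(1-C/r)p_K$. This excludes the zero column, the group $T_2$ and, by (14), the index $b$. The entries on $T_1$ are positive and smaller than $2q_K$, by (15). So $j\in S$ and $p_Ks_j/M\ge2q_K$. The claim now gives the bound on $s_j$, and (16) gives $K>k_0$. □

**Theorem 4.2** *Let $A=A(s)$ with $s_i=r+i$ and $n=3r+1$. Then (1) is strictly infeasible, with $\kappa=O(n^4)$. For every $0<\tau\le1/36$ and every choice of the sets $\mathcal J$, the cold method stops only through the test $\min(d)<\tau$. It makes $\Omega(n\log(1/\tau))$ calls of $\Omega(n)$ iterations each.*

**Proof:** The vector $a_1/r^2+a_3$ has sum $O(1)$ and entries at least $100r^{-4}$. This gives the bound on $\kappa$.

Consider a call with admissible $s$. By Lemma 3.2 it ends at some $K\le120n$, and Lemma 4.1 applies to this $K$. Case (i) is impossible. Case (ii) does not occur either, because $q_k>0$ and $Q\tilde u_k=0$ in a cold call.

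So the call takes $\Omega(n)$ iterations and cuts only indices $j\in S$ with $s_j\ge(1-C/r)M$. By (9) there are at most $4C+1$ such indices. Halving them leaves $s$ admissible.

By induction this describes every call, and $d_j=1$ for $j\notin S$ throughout. The entries of $d_S$ stay within a factor $6$ of each other. Hence at least $r\log_2(1/(6\tau))$ halvings are needed to reach $\min(d)<\tau$. □

The lower bound is not caused by a pessimistic value of $\tau$, as the next theorem shows.

**Theorem 4.3** *For every sufficiently large $n=3r+2$ there are feasible problems (1) of arbitrarily large bit size $L$ on which the cold method needs $\Omega(n^2L)$ iterations. This holds for every valid $\tau$ and every choice of the sets $\mathcal J$.*

**Proof:** Append the column $-\varepsilon A\mathbf 1$ to the matrix of Theorem 4.2, with $\varepsilon=2^{-\ell}$. Then $(\varepsilon\mathbf 1,1)$ is a solution, and $L=O(\ell)$ once $\ell$ is large in terms of $n$.

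First let $\varepsilon=0$ and let $s$ be admissible. The vector

$$x=\big(0,\ \beta\mathbf 1,\ \mathbf 1,\ -\eta r(1+\beta^2),\ 0\big)$$

lies in the null space. It satisfies $x^Ty_0\ge\frac14$, and $x^Ty\ge-2r^{-2}$ for all $y\in\Delta$. By (11) the projection onto $\mathcal B$ is inactive, so

$$\hat u_k=\tfrac12P\Big(\sum_{i<k}\hat y_i+y_k\Big).$$

Since $\hat y_0=y_0$, both $x^TP\tilde y_k$ and $x^TP\tilde u_k$ are positive for $1\le k\le120n$. Every nonnegative vector in the null space is supported on the last coordinate, and so is orthogonal to $x$. Hence $P\tilde y_k$ and $P\tilde u_k$ each have a negative entry. For $k=0$ we have $\tilde y_0=\tilde y_1$ and $\tilde u_0=0$.

We claim that there is an $\varepsilon_0=\varepsilon_0(n)>0$ with the following property. If $s$ is admissible and $\varepsilon\le\varepsilon_0M$, then the call ends in case (iii), with $K$ and $j$ as in Lemma 4.1.

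To see this, divide the first row by $M$. There are only finitely many vectors $s/M$. Lemma 3.2 gives $K\le120n$ when $\varepsilon/M$ is small. If the claim were false, there would be a sequence of counterexamples with $\varepsilon/M\to0$ that share $s/M$, $K$, the outcome and any offending index $j$. The iterates depend continuously on the last column, so the limit satisfies the hypothesis of Lemma 4.1. Outcome (i) then contradicts the preceding paragraph. Outcome (ii) contradicts $q_K>0$, and an offending cut contradicts the last assertion of the lemma.

The tests on $d$ cannot stop a feasible problem. So the run proceeds as in Theorem 4.2 until $M<\varepsilon/\varepsilon_0$. By then each index in $S$ has been halved at least $\ell-\log_2(1/\varepsilon_0)$ times. For large $\ell$ this takes $\Omega(nL)$ calls of $\Omega(n)$ iterations each. □

## 5 An example for the warm method

We call a choice of $\mathcal J$ *greedy* if, with each of its indices, it contains all cut indices at which $|\tilde v|$ is larger. Taking all cuts is greedy, and so is taking one deepest cut.

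**Theorem 5.1** *For every sufficiently large $n$ there is a strictly infeasible problem with $\kappa=O(n)$ on which the warm method, with any greedy choice of $\mathcal J$, stops only through the test $\min(d)<\tau$. If one deepest cut is used per call, it makes $\Omega(n\log(1/\tau))$ calls for every $0<\tau\le1/144$.*

**Proof:** Let $h$ be a large integer and $\eta>0$ a small rational number. Both will be absolute constants. Let $T$ consist of the last $2h$ indices and $S$ of the others. We choose $A$ with null space spanned by

$$x=(-2,-1,5,0,\dots,0),$$

$$x'=\big(0,0,0,\ \eta(1+1/h),\ -\eta,\ 0,\dots,0;\ \ 2,3,\dots,2,3\big),$$

where the $h$ pairs $(2,3)$ occupy $T$. These vectors have disjoint supports, and each has entries of both signs. So the null space contains no nonzero nonnegative vector, and the problem is strictly infeasible. We may take for $A$ the direct sum of a fixed matrix and an identity matrix, whence $\kappa=O(n)$.

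We show that the first two calls make $y_T$ exactly zero, and that no iteration is performed afterwards. All iterates are multiplied by $n$ below.

*A limit process.* The projection onto the simplex has the form $w\mapsto(w+\lambda\mathbf 1)^+$, and $P$ vanishes outside $2h+5$ coordinates. Fix $h$ and a number of iterations. By induction these $2h+5$ coordinates stay bounded as $n\to\infty$, the other entries of $y$ have a common value $1+O(1/n)$, and $\lambda=O(1/n)$. The projection onto the ball is inactive.

So, as $n\to\infty$ and $\eta\to0$, the iterates tend to those of the process with $\lambda=\eta=0$. We compute the first two calls in this limit.

*The first call.* On the first three coordinates write $y=e+\xi x$ and $u=\mu x$, where

$$e=\Big(\frac{17}{15},\frac{16}{15},\frac23\Big)$$

is orthogonal to $x$. The complex number $\zeta=\xi+\mathrm i\mu$ starts at $1/15$ and obeys

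$$\hat\zeta_k=(1+\mathrm i/2)\zeta_k,\qquad\zeta_{k+1}=(3/4+\mathrm i/2)\zeta_k.$$

This recursion keeps $y$ positive and decays geometrically. Thus $\tilde v_k=e$, $\tilde y_k=e+O(1/k)$ and $\tilde u_k=O(1/k)$ on these coordinates. On the rest of $S$ we have $\tilde v_k=\tilde y_k=\mathbf 1$.

On each pair in $T$ the vector $Py$ is a nonnegative multiple of $(2,3)$. Hence all $u$-iterates other than $u_0$ are at least $\frac5{26}(2,3)$ there. All $y$-iterates have the form $((1-2t)^+,(1-3t)^+)$ with $t\ge0$, and they vanish for $k\ge6$. It follows that on each pair

$$\tilde v_k=\frac{g_k}k(3,-2),$$

where $g_k\ge1/13$ does not depend on $h$ and is constant for $k\ge6$.

So $2\|\tilde v_k^-\|_1=4hg_k/k$. For large $h$ the call ends at some $K=\Theta(h)$, when this quantity is $17/15+O(1/h)$. Index $1$ is the only one that is cut.

*The second call.* Now $x$ is replaced by $(-4,-1,5,0,\dots,0)$. The vector $Qy$ is unchanged on $T$, and its largest entry is $16/15+O(1/h)$. So it cuts nothing. The vector $Qu$ is a multiple of $(13,-2,10,0,\dots,0)$, exactly and not only in the limit. So case (ii) does not occur, and an iteration is performed.

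On $T$ we have $y=O(1/h)$ and $Pu\ge\frac5{13}\mathbf 1$. Hence $y-\frac12Pu$ is strictly negative there. The new average $y^*=\hat y_0$ therefore vanishes on $T$. On $S$ it equals

$$\Big(\frac{17}{30}+O(1/h),\ \frac{16}{15}+O(1/h),\ \frac23+O(1/h),\ 1,\dots,1\Big).$$

Now fix $h$, and take $\eta$ small and $n$ large. The outcomes just described persist; a tie can only move the end of the first call by one iteration. In particular, $y_T^*=0$ exactly, and

$$0<(1+1/h)y_4^*-y_5^*<2/h.$$

Thus $x'^Ty^*>0$. Moreover, the current row space contains a vector $s$ that differs from $y^*$ only in the first five coordinates, and there by $O(1/h)$.

*The rest of the run.* Let $E$ be the diagonal scaling applied from this point on. We show by induction that $E$ is the identity on $T$, that the current vector is $y=Ey^*$, and that

$$M:=\max(y_S)\le3\min(y_S).$$

Suppose this holds. Then $E_{ii}\le2M$ for $i\in S$, so

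$$\|Py\|\le\|E(y^*-s)\|=O(M/h).$$

Since $Py$ has at most $2h+5$ nonzero entries, $\|Py\|_1=O(M/\sqrt h)$. For large $h$, therefore, $Qy$ cuts every index in $S$ and none in $T$. The call ends without a further iteration. Also $(E^{-1}x')^Ty=x'^Ty^*>0$, so $Qy$ is negative on $T$ and is not a dual solution.

For a greedy $\mathcal J$ we have $y_i\le\frac32y_j$ whenever $j\in\mathcal J$ and $i\in S\setminus\mathcal J$. So halving $y_{\mathcal J}$ preserves the ratio bound $3$. This completes the induction.

We conclude that $d_T=\mathbf 1$ throughout, while the entries of $d_S$ stay within a factor $12$ of each other. At least $(n-2h)\log_2(1/(12\tau))$ halvings are needed to reach $\min(d)<\tau$. □

## 6 Upper bounds

We define the *delayed* method by one change to the cold method. A call remembers all indices that have been cut by any of its vectors $\tilde v_k$. It ends in case (iii) only when $k\ge120n$ and this set is nonempty, and it returns the whole set. Cases (i) and (ii) are unchanged. Such a call still takes $O(n^{1.5})$ iterations.

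**Lemma 6.1** *Consider a run of the cold or the delayed method with valid $\tau$. There is a nonzero $s\ge0$ such that, in all but at most $n\log_2(121n^2)+1$ final calls, the vector $c=Ds/\mathbf 1^TDs$ satisfies*

$$\|Pc\|\le\frac1{121n^2},\qquad\mathbf 1^TDs\ge\frac\tau n\,\mathbf 1^Ts.$$

**Proof:** If (1) is infeasible, take a nonzero $s\ge0$ in $\mathcal L^\perp$. Then $Pc=0$, and $d\ge\tau\mathbf 1$ in every call.

Let (1) be feasible. Call a call *early* if $d_j\ge121n^2\delta_j$ for some $j$. Since $d\ge\delta$ throughout, at most $n\log_2(121n^2)+1$ calls are not early. If there are early calls, fix an index $j$ that works for the last of them. It then works for all of them.

By linear programming duality there are $w\in\mathcal L^\perp$ and $f\ge0$ such that

$$s:=w+f\ge0,\qquad s_j\ge1,\qquad\mathbf 1^Tf=\delta_j.$$

We have $\|PDs\|=\|PDf\|\le\delta_j$ and $\mathbf 1^TDs\ge d_j$. This proves the first inequality.

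If $x$ attains $\delta_i$, then $s_i\delta_i\le s^Tx=f^Tx\le\delta_j$. Hence $\mathbf 1^Ts\le n\delta_j/\tau$, which proves the second. □

**Theorem 6.2** *The worst-case number of iterations of the cold method is $\Theta(n^2L)$.*

**Proof:** There are $O(nL)$ calls. By Lemmas 3.2 and 6.1, all but $O(n\log n)$ of them end within $120n$ iterations. The others take $O(n^{2.5}\log n)$ iterations together, which is $O(n^2L)$ because $L\ge n$. The lower bound is Theorem 4.3. □

**Theorem 6.3** *(a) If (1) is strictly infeasible, the delayed method proves this without the test $\min(d)<\tau$. It needs at most $11\sqrt n\ln\kappa+1$ calls, of at most $120n$ iterations each.*

*(b) For arbitrary $A$, the delayed method needs $O(n^{1.5}L+n^{2.5}\log n)$ iterations and $O(n^{3.5}L+n^{4.5}\log n)$ arithmetic operations.*

**Proof:** Suppose that Lemma 3.2 applies to $c=Ds/\mathbf 1^TDs$ in some call. That call takes at most $120n$ iterations. Unless it settles the problem, the subsequent halving multiplies $\mathbf 1^TDs$ by at most

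$$1-\frac3{32\sqrt n}\le e^{-1/(11\sqrt n)}.$$

We compare this decrease with a lower bound for the total weight $\mathbf 1^TDs$, as in the analysis of the weighted majority algorithm [6].

For (a), let $s$ attain the minimum in (2). Then $Pc=0$ in every call, and initially $\mathbf 1^TDs=\kappa$. As long as $\max(d)=1$ we have $\mathbf 1^TDs\ge1$. The bound follows.

For (b), take $s$ from Lemma 6.1. That lemma can apply to at most $11\sqrt n\ln(n/\tau)+1$ calls. The remaining $O(n\log n)$ calls take $O(n^{1.5})$ iterations each. An iteration costs $O(n^2)$ operations, and computing $P$ costs $O(n^3)$ per call. □

## 7 Conclusions

With central starts, the iteration bound of [10] can be improved by exactly a factor $\sqrt n$, and the test $\max(d)<1$ may never take effect. Delaying the exit from each call saves the full factor $n$ when $L\ge n\log n$. It also makes that test sufficient for all strictly infeasible problems.

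Our lower bounds count iterations and calls. They become $\Omega(n^4L)$ time bounds under the costs charged in [10], but our matrices are structured and admit cheaper linear algebra. The examples also do not cover the weak cuts and larger rescalings used in the experiments of [10].

Two questions remain open: the worst-case number of iterations of the warm method, and whether the factor $\sqrt n$ in Theorem 6.3(a) is necessary.
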